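\documentclass[10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\Pt}{P_{\mathrm{type}}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Wireless Caching with Network-Dependent Placement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the caching model of AlHassoun \emph{et al.}, a placement transmission to $r$ users has a cost proportional to $r^\alpha$. On an actual network, the cost depends on which users are addressed, and $r^\alpha$ is at best an average. We ask how much is lost by designing the scheme from such averages alone. We assume a monotone submodular cost, equal unicast costs, and at least as many files as users. For networks with fixed routes, uncoded placement and arbitrary delivery, the optimal peak rate is asymptotically at least $\Gamma(1+\alpha)^{1/(1+\alpha)}>0.917$ times that of the design based on averages, when the coding gain is large but small compared with the number of users. This constant is attained for every $0<\alpha<1$. Without the power law, the loss on these networks is at most a factor of $2$, and at most a factor of $3$ against coded placement. The first factor improves to the golden ratio, which is sharp, as the peak rate per user vanishes. The bounds for uncoded placement extend to all submodular costs under one-shot delivery. Under arbitrary delivery they do not: we construct submodular costs that follow the power law on average and for which the loss is polynomial in the number of users.
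\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{aching} relieves a wireless network by moving traffic from busy hours to quiet ones, and coded caching \cite{mn} adds a multicast gain to this relief. The moved traffic still has to be carried. AlHassoun, Alotaibi, El Gamal and El Gamal \cite{aaee1,aaee2} account for it by charging the Service Provider (SP) $\rho r^\alpha$ for a placement transmission to $r$ users, where the exponent $\alpha$ represents the network architecture. They find the mixture of subfile \emph{types} that minimizes the peak rate, a subfile of type $t$ being one that is cached by $t$ users.

In this work, we ask whether the exponent is all that the SP needs to know about the architecture. Power laws are indeed observed for multicast, but they describe the average cost of a random group \cite{cs}. Users behind a common link are much cheaper to reach than scattered users. An SP that knows the network could cache only at cheap groups, whereas a scheme built from types uses all groups of a given size equally.

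We address this question by letting the cost be a submodular function of the addressed group, with all unicast costs equal. Under uncoded placement, and for a coding gain that is large but small compared with the number of users, the answer has two parts. If the routes are fixed, or if the delivery is one-shot, then knowing the network saves asymptotically less than $8.3\%$ of the peak rate, and we find the largest possible saving for each $\alpha\in(0,1)$. If neither condition holds, the saving can be a power of the number of users. We also give constant factor guarantees that need neither a power law nor a limit.

Our converse starts from the acyclic bound of \cite{wtp,yma}, which settles uncoded placement when the cost depends only on the group size. The closest work on asymmetric groups concerns shared caches with optimized sizes \cite{pe,pbe}, which correspond to the cluster networks below. We use their scheme to show that our constant is attained. The matching converse in \cite{pbe} assumes a regular placement, while ours allows every uncoded placement and overlapping links. Our counterexample places subfiles on flats of a finite geometry, in the spirit of \cite{cbk}, and delivers them with a Frankl--Wilson matrix \cite{fw}, a tool used for index coding in \cite{ls}. Its new ingredient is the cost function. Submodular functions with planted cheap sets were constructed, by other means and for learning problems, in \cite{bh}.

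\section{System Model}

An SP holds $N$ independent uniform files $\boldsymbol W_1,\dots,\boldsymbol W_N$ of equal length and serves the users $\cK=\{1,\dots,K\}$, where $K\le N$. The caches are unlimited, and delivery takes place over a shared error-free link. Lengths are measured in files, and the files can be arbitrarily long.

\textbf{Placement cost function:} For a set function $f$ on $\cK$, write $f(k|S)=f(S\cup\{k\})-f(S)$. We call $f$ a \emph{polymatroid} if $f(\emptyset)=0$ and $f(k|S)$ is nonnegative and nonincreasing in $S$. A \emph{network} is a polymatroid $c$ with $c(\{k\})=1$ for all $k$. Sending one file to the group $S$ during placement costs $\rho\,c(S)$, where $\rho>0$. We put $\eta=\rho N$.

A polymatroid is \emph{routed} if it is a coverage function, that is,
\begin{equation}\label{routed}
f(S)=\sum_{U\subseteq\cK:\ U\cap S\neq\emptyset} w_U,\qquad w_U\ge0 .
\end{equation}
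This is the cost when each user has a fixed route and a multicast pays once for every link that it uses. Here $w_U$ is the price of the links that serve exactly the users in $U$. Every distribution tree is routed. So is a cost $\E\max_{k\in S}\xi_k$ set by the worst channel in the group, for arbitrarily correlated $\xi_k\ge0$. In a \emph{cluster network}, the users are partitioned into clusters of sizes $m_1,m_2,\dots$, and $c(S)$ counts the clusters that $S$ meets.

The cost $|S|^\alpha$ of \cite{aaee2} is routed as well. For $0<\alpha<1$,
\begin{equation}\label{bern}
|S|^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\big(1-e^{-s|S|}\big)s^{-1-\alpha}\,ds,
\end{equation}
and $1-e^{-s|S|}$ is the probability that $S$ meets a set containing each user independently with probability $1-e^{-s}$.

The \emph{profile} $\bar c(r)$ is the average of $c(S)$ over the groups of size $r$. A sequence of networks with $K\to\infty$ \emph{has exponent} $\alpha$ if $\bar c(r)\sim r^\alpha$ whenever $r\to\infty$ and $r/K\to0$. The symbol $\sim$ means that the ratio tends to one.

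\section{Problem Formulation}

\subsection{Placement Phase}
In an \emph{uncoded} placement, $\boldsymbol W_n$ is split into subfiles $\boldsymbol W_{n,S}$ of arbitrary lengths $x_{n,S}$, for $S\subseteq\cK$, and $\boldsymbol W_{n,S}$ is sent to the group $S$. Let $\rS$ be the random group with $\Pr(\rS=S)=\frac1N\sum_n x_{n,S}$. The off-peak rate is
\begin{equation}
R_o=\eta\,\E\,c(\rS).
\end{equation}
In a \emph{coded} placement, each group $S$ receives an arbitrary function of the library, of length $\ell_S$, and $R_o=\rho\sum_S c(S)\ell_S$. Placement is uncoded unless we say otherwise.

\subsection{Delivery Phase}
User $k$ requests file $D_k$. The SP broadcasts an arbitrary function $\boldsymbol Y_p$ of the library and the requests, from which every user must recover its file using its cache. The rate $R_p$ is the length of $\boldsymbol Y_p$ for the worst requests.

A delivery is \emph{one-shot} if, for distinct requests, $\boldsymbol Y_p$ is a list of XORs of library bits, and each requested bit that a user lacks occurs in an XOR whose other terms that user has cached. The delivery in \cite{mn,aaee2} is one-shot.

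\subsection{Optimization Problem}
The \emph{peak rate} of a scheme is $P=\max\{R_o,R_p\}$, as in \cite{aaee1}. Minimizing it is equivalent to minimizing $R_p$ subject to $R_o\le R_p$, as in \cite{aaee2}, because a scheme with $R_o>R_p$ can be balanced by leaving part of every file uncached. Let $P^*$ be the infimum of $P$ over uncoded placements and arbitrary deliveries.

The schemes of \cite{aaee2} spread a fraction $y_t$ of each file evenly over the groups of size $t$. With $b_t=\frac{K-t}{t+1}$, the best of them has peak rate
\begin{equation}\label{lp}
\Pt=\min_{\boldsymbol y}\ \max\Big\{\eta\sum_{t=0}^K y_t\bar c(t),\ \sum_{t=0}^K y_tb_t\Big\},
\end{equation}
where $\boldsymbol y$ ranges over probability vectors. Thus $\Pt$ depends on the network only through its profile, and $P^*\le\Pt$. Our problem is to compare these two quantities.

For networks with exponent $\alpha$, we consider the regime
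\begin{equation}\label{regime}
\tau\triangleq(K/\eta)^{1/(1+\alpha)}\to\infty,\qquad \tau/K\to0 .
\end{equation}
We will see that $\Pt\sim K/\tau$, so that $\tau$ is the coding gain of the design \eqref{lp}.

\section{Main Results}

We use the following condition on a network and a scheme:
\begin{itemize}
\item[(A)] The placement is uncoded, and either the network is routed or the delivery is one-shot.
\end{itemize}

\begin{theorem}\label{t1}
Let $0<\alpha<1$ and $\kappa(\alpha)=\Gamma(1+\alpha)^{1/(1+\alpha)}$. For networks with exponent $\alpha$, in the regime \eqref{regime}, every sequence of schemes satisfying (A) has
\[
P\ge(\kappa(\alpha)-o(1))\,\Pt .
\]
There are cluster networks with exponent $\alpha$ on which $P^*\sim\kappa(\alpha)\Pt$ throughout this regime, and one-shot delivery attains this value.
\end{theorem}

\begin{theorem}\label{t2}
Let $\varphi=(1+\sqrt5)/2$. For all $N\ge K$, all $\rho>0$ and every profile, the following hold.
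\begin{enumerate}
\item Every scheme satisfying (A) has $\Pt\le\min\big\{2,\ \varphi+3\sqrt{P/K}\big\}\,P$.
\item On a routed network, every scheme with coded placement and arbitrary delivery has $\Pt\le3P$.
\end{enumerate}
Moreover, there are cluster networks and values of $\rho$ for which $P^*/K\to0$ and $\Pt/P^*\to\varphi$.
\end{theorem}

\begin{theorem}\label{t3}
For every $0<\alpha<1$, there is $\varepsilon>0$ with the following property. For all large $d$, there are a network on $K=3^d$ users, with
\[
(1-1/d)\,r^\alpha\le\bar c(r)\le r^\alpha\qquad\text{for all }r\le K,
\]
and a value $\eta\le K$, such that $P^*\le K^{-\varepsilon}\Pt$. These values of $\eta$ satisfy \eqref{regime}.
\end{theorem}

{\bf Proof:} We first derive a converse in terms of marginal costs. We then treat the setting of each statement in turn.

\subsection{Marginal cost bound}

The first claim says that if the delivery rate is small, then a typical user adds little, in relative terms, to the cost of a typical cached group. We use the convention $0/0=0$.

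\begin{claim}\label{c1}
Let $f$ be a polymatroid and let the placement be uncoded. If $f$ is routed or the delivery is one-shot, then
\begin{equation}\label{star}
R_p\ge\E\sum_{k\in\cK}\frac{f(k|\rS)}{f(\rS\cup\{k\})}.
\end{equation}
\end{claim}

\begin{IEEEproof}
Suppose that $f$ is routed. For distinct requests and any ordering $u_1,\dots,u_K$ of the users, the acyclic bound \cite{wtp,yma} is
\[
R_p\ge\sum_{i=1}^K\ \sum_{S:\ S\cap\{u_1,\dots,u_i\}=\emptyset}x_{D_{u_i},S}.
\]
Indeed, a receiver that holds $\boldsymbol Y_p$ and all the bits not counted on the right can run the decoders of $u_1,u_2,\dots$ in turn, and so recover the counted bits. Averaging over the distinct requests gives
\begin{equation}\label{order}
R_p\ge\E\,\big|\{k:\ k\text{ strictly precedes every user of }\rS\}\big|.
\end{equation}
Give each $U$ with $w_U>0$ in \eqref{routed} an independent exponential clock of rate $w_U$. Order the users by the first time at which a set containing them rings, breaking ties arbitrarily and putting last the users that lie in no such set. Fix $S$ and $k$ with $f(S\cup\{k\})>0$. Among the sets that meet $S\cup\{k\}$, the first to ring avoids $S$ with probability $f(k|S)/f(S\cup\{k\})$. In that event, $k$ strictly precedes all of $S$. Averaging \eqref{order} over the clocks proves \eqref{star}.

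Now suppose that the delivery is one-shot, and fix distinct requests. Assign each missing requested bit to one XOR that delivers it. Consider one XOR, and let $T$ be the set of users with a bit assigned to it. Each $k\in T$ has exactly one such bit, and the group $S_k$ that caches this bit contains $T\setminus\{k\}$. If $f(T)>0$, then
\[
\sum_{k\in T}\frac{f(k|S_k)}{f(S_k\cup\{k\})}\le\sum_{k\in T}\frac{f(k|T\setminus\{k\})}{f(T)}\le1,
\]
where the last step follows by building $T$ one user at a time. If $f(T)=0$, the left side is zero. Summing over the XORs and averaging over the requests proves \eqref{star}.
\end{IEEEproof}

For $f(S)=|S|$, the claim reads $R_p\ge\E\,b_{|\rS|}$, which recovers $P^*=\Pt$ for the cost $|S|^\alpha$. For a general network, we apply it to the cost that remains after some random users have been reached.

Let $A_j$ be the set of users seen in $j$ independent uniform draws from $\cK$, with $A_0=\emptyset$. For a fixed group $S$, define
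\begin{align*}
h_j&=\E\,c(A_j), & g_j(S)&=\E\,c(S\cup A_j), & f_j(S)&=g_j(S)-h_j,\\
&& \delta_j(S)&=g_{j+1}(S)-g_j(S), & z_j(S)&=\frac{\delta_j(S)}{1+f_j(S)}.
\end{align*}
By submodularity, $1\ge\delta_0(S)\ge\delta_1(S)\ge\dots\ge0$. The function $f_j$ is a polymatroid. If $c$ is routed, then so is $f_j$, with weights $w_U\Pr(U\cap A_j=\emptyset)$. Also, $f_j(S\cup\{k\})\le1+f_j(S)$ and $\sum_kf_j(k|S)=K\delta_j(S)$. Hence, under (A), Claim~\ref{c1} gives
\begin{equation}\label{zj}
\E\,z_j(\rS)\le R_p/K\qquad\text{for all }j\ge0 .
\end{equation}

For $R>0$, let $G$ be independent of the draws, with $\Pr(G\ge j)=(1+R/K)^{-j}$ for $j\ge0$. Thus $G$ is geometric with mean $K/R$. Define
\begin{equation}\label{psi}
\Psi(R)=\E\,c(A_G)=\sum_{j\ge1}(h_j-h_{j-1})(1+R/K)^{-j}.
\end{equation}
Given its size, $A_G$ is a uniform group. So $\Psi(R)=\E\,\bar c(|A_G|)$ depends only on the profile.

\begin{claim}\label{c2}
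If a scheme satisfies (A) and $R_p\le R$, then $R_o\ge\eta\,(\Psi(R)-1)$.
\end{claim}

\begin{IEEEproof}
For every $S$, the definitions give
\[
(1+f_j(S))(1+z_j(S))=(1+f_{j+1}(S))+(h_{j+1}-h_j).
\]
We iterate this identity from $f_0=c$ and discard the positive remainder, to obtain
\[
1+c(S)\ge\sum_{j\ge1}(h_j-h_{j-1})\prod_{i=0}^{j-1}(1+z_i(S))^{-1}.
\]
Two applications of Jensen's inequality, together with \eqref{zj}, give
\[
\E\prod_{i<j}(1+z_i(\rS))^{-1}\ge\exp\Big(-\sum_{i<j}\E\ln(1+z_i(\rS))\Big)\ge(1+R/K)^{-j}.
\]
Since $h_j\ge h_{j-1}$, we conclude that $1+\E\,c(\rS)\ge\Psi(R)$.
\end{IEEEproof}

\begin{claim}\label{c3}
On a cluster network, $\Psi(R)=\sum_i\frac{m_i}{m_i+R}$. For every $R>0$, the rates $R_p\le R$ and $R_o=\eta\Psi(R)$ are achievable with one-shot delivery.
\end{claim}

\begin{IEEEproof}
Cluster $i$ contributes $\frac{m_i}{K}(1-\frac{m_i}K)^{j-1}$ to $h_j-h_{j-1}$, and summing the geometric series in \eqref{psi} gives the formula.

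The scheme is a mixture of the schemes in \cite{pe,pbe}. For each set $I$ of clusters, cache a fraction
\[
x_I=\prod_{i\in I}\frac{m_i}{m_i+R}\prod_{i\notin I}\frac{R}{m_i+R}
\]
of every file at all users of the clusters in $I$. Then $R_o=\eta\sum_Ix_I|I|=\eta\Psi(R)$.

For a nonempty set $J$ of clusters and $i\in J$, concatenate the subfiles with label $J\setminus\{i\}$ that the users of cluster $i$ request. This string has length $m_ix_{J\setminus\{i\}}=Rx_J$, and it is known to the other clusters in $J$. The SP sends the XOR of these $|J|$ strings. All requests are met, and the total length is $R\sum_{J\ne\emptyset}x_J\le R$.
\end{IEEEproof}

\subsection{Power law regime}

\begin{claim}\label{c4}
For networks with exponent $\alpha\in(0,1)$, in the regime \eqref{regime}, we have $\Pt\sim K/\tau$. Moreover, for every fixed $\lambda>0$,
\begin{equation}\label{psiasym}
\eta\,\Psi(\lambda K/\tau)\sim\Gamma(1+\alpha)\lambda^{-\alpha}K/\tau .
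\end{equation}
\end{claim}

\begin{IEEEproof}
Note that $\eta\tau^\alpha=K/\tau$. If $t/\tau\to s\in(0,\infty)$, then $\eta\bar c(t)\sim s^\alpha K/\tau$ and $b_t\sim s^{-1}K/\tau$. Taking $s=1$ gives $\Pt\le(1+o(1))K/\tau$.

In the other direction, $\Pt\ge\min_t(\eta\bar c(t)+\alpha b_t)/(1+\alpha)$. Consider a subsequence along which the minimizer satisfies $t/\tau\to s\in[0,\infty]$. Since $\bar c$ is nondecreasing and $b_t$ is decreasing, $s=0$ or $s=\infty$ would contradict the upper bound. Otherwise, the minimum divided by $K/\tau$ tends to $(s^\alpha+\alpha/s)/(1+\alpha)$, which is at least $1$ by the weighted AM--GM inequality.

For \eqref{psiasym}, put $\theta=\tau/\lambda=\E G$. Then $G/\theta$ converges in distribution to a unit exponential variable $X$, and $\E G^2=2\theta^2+\theta$. Counting equal pairs of draws gives $\E(G-|A_G|)\le\E G^2/(2K)=o(\theta)$. Hence $|A_G|/\theta$ also converges in distribution to $X$, and $\bar c(|A_G|)/\theta^\alpha$ converges in distribution to $X^\alpha$. Monotonicity and subadditivity give $\bar c(r)\le(1+r/\theta)\,\bar c(\lceil\theta\rceil)$, so the latter variables have bounded second moments. Their means therefore converge to $\E X^\alpha=\Gamma(1+\alpha)$.
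\end{IEEEproof}

Fix $0<\lambda<\kappa(\alpha)$, and suppose that $P\le\lambda K/\tau$ under (A). Since $\eta=o(K/\tau)$, Claims~\ref{c2} and~\ref{c4} give
\[
R_o\ge\big(\Gamma(1+\alpha)\lambda^{-\alpha}-o(1)\big)K/\tau .
\]
For large $K$ this exceeds $\lambda K/\tau$, which is a contradiction. This proves the lower bound in Theorem~\ref{t1}.

On cluster networks with exponent $\alpha$, Claim~\ref{c3} with $R=\kappa(\alpha)K/\tau$ gives $P\sim\kappa(\alpha)K/\tau$, by \eqref{psiasym}. It remains to exhibit such networks, and we use the classical occupancy model of Karlin \cite{karlin}. Let $\beta=\Gamma(1-\alpha)$, and fix $i_0$ with $\sum_{i\ge i_0}(\beta i)^{-1/\alpha}<1$. Form clusters of sizes
\[
m_i=\lfloor K(\beta i)^{-1/\alpha}\rfloor,\qquad i\ge i_0,
\]
discard the empty ones, and put the remaining users in one more cluster.

Let $r\to\infty$ with $r/K\to0$. For fixed $v>0$ and $i=\lceil vr^\alpha\rceil$, we have $rm_i/K\to(\beta v)^{-1/\alpha}$. The probability that a uniform group of size $r$ meets cluster $i$ therefore tends to $1-\exp(-(\beta v)^{-1/\alpha})$. This probability is at most $\min\{1,(\beta v)^{-1/\alpha}\}$, which is integrable in $v$. By dominated convergence,
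\[
\frac{\bar c(r)}{r^\alpha}\to\int_0^\infty\big(1-e^{-(\beta v)^{-1/\alpha}}\big)\,dv=1 .
\]
The last equality is \eqref{bern} with $|S|=1$ and $s=(\beta v)^{-1/\alpha}$. This completes the proof of Theorem~\ref{t1}.

\subsection{Arbitrary profile regime}

The type distribution $y_t=\Pr(|A_j|=t)$ achieves
\begin{equation}\label{sample}
R_o=\eta h_j,\qquad R_p=\E\,b_{|A_j|}\le\frac K{j+1}.
\end{equation}
To see the inequality, note that $\E\,b_{|A_j|}/K$ is the probability that one further draw strictly precedes all of $A_j$ in a uniformly random ordering of the users. At most one of the $j+1$ exchangeable draws can be strictly first.

We compare \eqref{sample} with a given scheme by attaching the sampled users to a cached group at their marginal costs. This idea is familiar from sampling algorithms for network design \cite{gkpr}. By the minimax theorem, there is $\lambda\in[0,1]$ such that $\Pt\le\lambda\eta\bar c(t)+(1-\lambda)b_t$ for all $t$. Put $\mu=\lambda\eta$ and $\nu=(1-\lambda)K$. For every $S$ and all $i,j\ge0$, we have $h_j\le g_{i+j}(S)\le g_i(S)+j\delta_i(S)$, and so
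\begin{equation}\label{lag}
\Pt\le\mu h_j+\frac\nu{j+1}\le\mu g_i(S)+\mu j\delta_i(S)+\frac{\nu}{j+1}.
\end{equation}
Choose $j=\lfloor\sqrt{\nu/(\mu\delta_i(S))}\rfloor$, or let $j\to\infty$ if $\mu\delta_i(S)=0$. This gives
\begin{equation}\label{root}
\Pt\le\mu g_i(S)+2\sqrt{\mu\nu\,\delta_i(S)} .
\end{equation}

First take $i=0$. If $S\ne\emptyset$, then $c(S)\ge1$ and $\delta_0(S)\le2c(S)z_0(S)$. By \eqref{root} and the AM--GM inequality,
\[
\Pt\le2\big(\mu c(S)+\nu z_0(S)\big).
\]
This also holds for $S=\emptyset$, since $z_0(\emptyset)=1$ and \eqref{lag} with $j=0$ gives $\Pt\le\nu$. Averaging over $\rS$ and using \eqref{zj}, we get $\Pt\le2(\lambda R_o+(1-\lambda)R_p)\le2P$.

Next take $i=1$. Since $h_1=1$, we have $\delta_1(S)=g_1(S)z_1(S)$. For $a,b\ge0$, we have $a+2\sqrt{ab}\le a+a/\varphi+\varphi b=\varphi(a+b)$. So \eqref{root} gives $\Pt\le\varphi(\mu g_1(S)+\nu z_1(S))$. As $g_1=c+\delta_0$, averaging yields
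\begin{equation}\label{gold}
\Pt\le\varphi\big(P+\eta\,\E\,\delta_0(\rS)\big).
\end{equation}
Let $x=P/K$. We may assume that $x<1/9$, since otherwise $\varphi+3\sqrt x>2$. By \eqref{zj}, $\Pr(\rS=\emptyset)\le x$. Hence $P\ge R_o\ge\eta(1-x)$ and $\eta\le9P/8$. Also, $\delta_0\le\sqrt{\delta_0}=\sqrt{z_0(1+c)}$, so the Cauchy--Schwarz inequality gives
\[
\eta\,\E\,\delta_0(\rS)\le\sqrt{x(\eta^2+\eta R_o)}\le1.55\,P\sqrt x .
\]
Since $1.55\varphi<3$, substituting in \eqref{gold} proves part 1 of Theorem~\ref{t2}.

For sharpness, take $m=\lfloor\sqrt K\rfloor$ clusters of size one, a single cluster of size $K-m$, and $\eta=m$. Caching the whole library at the large cluster and serving the other users without coding shows that $P^*\le m$. For $t\ge1$ and $s=(t+1)m/K$,
\[
\bar c(t)\ge1+\frac{(t-1)m}K=1+s-\frac{2m}K,\qquad \frac{b_t}m\ge\frac1s-\frac1m .
\]
With $\lambda=\varphi^2/(1+\varphi^2)$, we have $\lambda(1+s)+(1-\lambda)/s\ge\lambda+2\sqrt{\lambda(1-\lambda)}=\varphi$. Thus $\lambda\eta\bar c(t)+(1-\lambda)b_t\ge(\varphi-o(1))m$ uniformly in $t\ge1$. The same holds for $t=0$, as $b_0=K$. Therefore $\Pt\ge(\varphi-o(1))P^*$, and part 1 shows that $\Pt/P^*\to\varphi$.

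\subsection{Coded placement regime}

Consider a coded placement on a routed network. For $B\subseteq\cK$, let $q(B)=\frac1N\sum_{S\cap B\neq\emptyset}\ell_S$. This function is monotone and subadditive, and
\[
R_o=\eta\sum_Uw_Uq(U),\qquad R_o\ge\eta\,q(\cK).
\]
Given the caches of $B$, the library has entropy at least $N(1-q(B))$. By Han's inequality \cite{han}, some $|B|$ files have conditional entropy at least $|B|(1-q(B))$. The users in $B$ may request these files, which gives the cut-set bound
\begin{equation}\label{cut}
|B|\,(1-q(B))\le R_p\le P .
\end{equation}
Since $\Pt\le K$, we may assume that $K>3P$. Then $q(\cK)\ge2/3$, and so $\eta\le3P/2$.

Let $B_0$ be maximal under inclusion among the sets $B$ with $q(B)\le3|B|/(16P)$ and $q(B)<3/4$. The empty set is one such set. For $v=|B_0|/P$, \eqref{cut} gives $v<4$ and $v(1-3v/16)\le1$. The latter reads $(3v-4)(v-4)\ge0$. Hence $|B_0|\le4P/3$ and $q(B_0)\le1/4$. By maximality, every nonempty $B$ disjoint from $B_0$ satisfies
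\[
q(B)\ge q(B_0\cup B)-q(B_0)\ge\tfrac12\min\big\{1,\ 3|B|/(8P)\big\}.
\]
Take $j=\lfloor3K/(8P)\rfloor$. For every $U$,
\[
\Pr(A_j\cap U\ne\emptyset)\le\frac{j|U\cap B_0|}K+\min\Big\{1,\frac{j|U\setminus B_0|}K\Big\}\le\frac{j|U\cap B_0|}K+2q(U).
\]
Because every unicast cost is one, $\sum_Uw_U|U\cap B_0|=|B_0|$. Multiplying by $\eta w_U$ and summing, we find
\[
\eta h_j\le\eta/2+2R_o\le11P/4 .
\]
Also, $K/(j+1)\le8P/3$. By \eqref{sample}, $\Pt\le3P$, which completes the proof of Theorem~\ref{t2}.

\subsection{Non-routed regime}

Choose an integer $L$ so large that $\zeta=L^{-(1-\alpha)/2}$ satisfies
\begin{equation}\label{zeta}
1+\zeta+\zeta^2<(3/2)^{\alpha/8}.
\end{equation}
For large $d$, let $p$ be the largest power of two with $4pL\le d$, so that $p>d/(8L)$. Put $\gamma=(3/2)^p$, and identify $\cK$ with $\mathbb F_3^d$. By a \emph{flat}, we mean an affine subspace of dimension $4p-1$. We build a network on which the flats are cheap.

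Let $\rk_e(S)$ be the dimension of the space of functions $S\to\mathbb F_3$ given by polynomials of degree at most $e$. This is the rank function of a matroid, namely that of the columns of a Reed--Muller generator matrix. It is invariant under translations, and singletons have rank one. The total rank $M_e=\rk_e(\cK)$ is the number of monomials of degree at most $e$ that are \emph{reduced}, meaning that every exponent is at most two. Thus $M_0=1$, $M_{2d}=K$, and $M_e\le(d+1)M_{e-1}$.

For $1\le s\le K$, let $e(s)$ be the least $e$ with $M_e\ge\min\{K,ds\}$. Then
\begin{equation}\label{Me}
M_{e(s)}\le d(d+1)s .
\end{equation}
Put $\Delta_s=s^\alpha-(s-1)^\alpha$ for $1\le s\le K$, $\Delta_{K+1}=0$, and $\omega_s=\Delta_s-\Delta_{s+1}\ge0$. We have $\sum_s\omega_s\min\{r,s\}=r^\alpha$ for $0\le r\le K$. Define
\begin{equation}\label{cost}
c(S)=\sum_{s=1}^K\omega_s\min\{\rk_{e(s)}(S),\,s\}.
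\end{equation}
This is a nonnegative combination of truncated matroid rank functions, and $c(\{k\})=1$. So $c$ is a network.

\begin{claim}\label{c5}
The network \eqref{cost} satisfies $(1-1/d)r^\alpha\le\bar c(r)\le r^\alpha$ for all $r\le K$. For large $d$, every flat $F$ has $c(F)\le\gamma^{\alpha/2}$.
\end{claim}

\begin{IEEEproof}
The upper bound on $\bar c$ follows from $\rk_e(S)\le|S|$. For the lower bound, fix $s$ and let $e=e(s)$. If $M_e=K$, then $\rk_e(S)=|S|$. Otherwise $M_e\ge ds$. A set of rank $i$ contains at most $i$ points of each translate of a fixed basis of the matroid. Averaging over the translates shows that it has at most $iK/M_e$ points. In particular, the closure of fewer than $s$ points contains at most $K/d$ users.

Now draw $r$ users without replacement. The users already drawn lie in their own closure, so each of the first $\min\{r,s\}$ draws raises the rank with probability at least $1-1/d$. In both cases, $\min\{\rk_e(S),s\}$ has average at least $(1-1/d)\min\{r,s\}$ over the groups of size $r$. Summing with weights $\omega_s$ gives the lower bound.

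For a flat $F$, the rank $\rk_e(F)$ is at most the number of reduced monomials of degree at most $e$ in $4p$ variables. Let $i\le\min\{e,8p\}$ be the degree of one of them. Among $d\ge4pL$ variables, we can choose one variable from each of $\lceil i/2\rceil$ disjoint blocks of size $L$. This shows that $M_e\ge L^{i/2}$, that is, $1\le M_e^{1-\alpha}\zeta^i$. Summing over the monomials gives
\[
\rk_e(F)\le M_e^{1-\alpha}(1+\zeta+\zeta^2)^{4p}.
\]
For $0<a<1$, we have $s^a-(s-1)^a\le s^{a-1}$. Summation by parts then gives
\[
\sum_{s=1}^K\omega_ss^{1-\alpha}=\sum_{s=1}^K\Delta_s\big(s^{1-\alpha}-(s-1)^{1-\alpha}\big)\le\sum_{s=1}^K\frac1s\le1+d\ln3 .
\]
Together with \eqref{Me}, these bounds yield $c(F)\le d(d+1)(1+d\ln3)(1+\zeta+\zeta^2)^{4p}$. By \eqref{zeta} and $p>d/(8L)$, this is at most $\gamma^{\alpha/2}$ for large $d$.
\end{IEEEproof}

Split every file evenly among the flats, and cache each subfile at the users of its flat. For the delivery, we use the inclusion matrix of \cite{fw} as an index code, following \cite{ls}.

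\begin{claim}\label{c6}
This placement admits a delivery with $R_p\le K/\gamma$.
\end{claim}

\begin{IEEEproof}
Let $\mathcal V$ be the family of subsets of $\{1,\dots,4p\}$ of size $2p-1$, viewed also as $0/1$ vectors in $\mathbb F_3^{4p}$. For $v\in\mathcal V$, define the hyperplane $H_v=\{u\in\mathbb F_3^{4p}:\langle u,v\rangle=p-1\}$. Since $3$ does not divide $p$, we have $v\notin H_v$.

To an injective affine map $\pi:\mathbb F_3^{4p}\to\mathbb F_3^d$ and a set $v\in\mathcal V$, associate the user $k=\pi(v)$ and the flat $F=\pi(H_v)$, which does not contain $k$. The affine group of $\mathbb F_3^d$ is transitive on the pairs $(k,F)$ with $k\notin F$. Hence all these pairs arise from equally many $(\pi,v)$. Split each missing subfile $\boldsymbol W_{D_k,F}$ into equal packets $\boldsymbol B_{\pi,v}$, one for each $(\pi,v)$ that gives $(k,F)$.

For every $\pi$ and every $I\subseteq\{1,\dots,4p\}$ of size $p-1$, the SP sends $\boldsymbol Y_{\pi,I}=\bigoplus_{v\supseteq I}\boldsymbol B_{\pi,v}$. For $u\in\mathcal V$, user $\pi(u)$ computes
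\[
\bigoplus_{I\subseteq u}\boldsymbol Y_{\pi,I}=\bigoplus_{v\in\mathcal V}\binom{|u\cap v|}{p-1}\boldsymbol B_{\pi,v},
\]
with coefficients taken modulo two. As $p$ is a power of two, Lucas' theorem shows that the coefficient is odd exactly when $|u\cap v|$ is $p-1$ or $2p-1$. In the first case $u\in H_v$, so the user has cached $\boldsymbol B_{\pi,v}$. In the second case $v=u$. The user therefore recovers $\boldsymbol B_{\pi,u}$.

The packets have total length at most $K$, and the number of packets per transmission is
\[
\binom{4p}{2p-1}\Big/\binom{4p}{p-1}=\prod_{j=0}^{p-1}\frac{2p+2+j}{p+j}\ge\gamma ,
\]
which proves the claim.
\end{IEEEproof}

Finally, set $\eta=K\gamma^{-1-\alpha/2}$. Claims~\ref{c5} and~\ref{c6} give $P^*\le K/\gamma$. The value $\tau=\gamma^{(2+\alpha)/(2+2\alpha)}$ satisfies \eqref{regime}, since $\gamma\to\infty$ and $\gamma\le K^{1/4}$. By Claim~\ref{c4},
\[
P^*/\Pt\le(1+o(1))\,\tau/\gamma=(1+o(1))\,\gamma^{-\alpha/(2+2\alpha)}.
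\]
Since $\gamma\ge(3/2)^{d/(8L)}$, which is a fixed positive power of $K$, this completes the proof of Theorem~\ref{t3}.

Claims~\ref{c2} and~\ref{c3} also determine the whole tradeoff of a cluster network, up to the cost of one unicast copy of the library.

\begin{corollary}
On a cluster network, with uncoded placement and arbitrary delivery, the least off-peak rate $R_o^*(R)$ that permits a delivery rate of at most $R>0$ satisfies
\[
\sum_i\frac{m_i}{m_i+R}-1\ \le\ \frac{R_o^*(R)}{\rho N}\ \le\ \sum_i\frac{m_i}{m_i+R}.
\]
\end{corollary}

\section{Numerical Results}

Table~\ref{tab} evaluates the constant of Theorem~\ref{t1}. It tends to one at both the shared medium end ($\alpha\to0$) and the TDMA end ($\alpha\to1$). Its minimum is about $0.9179$, near $\alpha=0.38$. At the value $\alpha=0.8$ reported in \cite{cs}, the largest asymptotic saving under (A) is about $3.9\%$.

\begin{table}[ht]
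\centering
\caption{Smallest limiting ratio $P^*/\Pt$ over routed networks with exponent $\alpha$, in the regime \eqref{regime}.}
\label{tab}
\begin{tabular}{c|ccccccccc}
$\alpha$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 & 0.6 & 0.7 & 0.8 & 0.9\\\hline
$\kappa(\alpha)$ & 0.956 & 0.931 & 0.920 & 0.918 & 0.923 & 0.932 & 0.945 & 0.961 & 0.980
\end{tabular}
\end{table}

Larger savings occur away from the power law, even in small systems. Take $K=5$, $N=10$, $\rho=0.1$, and two clusters of sizes four and one. The profile is $1,1.4,1.6,1.8,2$ for $r=1,\dots,5$. An optimal solution of \eqref{lp} is $y_1=2/7$, $y_2=5/7$, which gives $\Pt=9/7$. Caching the library at the larger cluster gives a peak rate of $1$.

\section{Conclusion}

We studied how well the average multicast cost describes a placement network with equal unicast costs. On routed networks, the design of \cite{aaee2} is within a factor of three of every scheme. Against uncoded placement, its worst asymptotic loss is exactly $\Gamma(1+\alpha)^{-1/(1+\alpha)}$ for exponent $\alpha$ in the regime \eqref{regime}, and exactly the golden ratio for arbitrary profiles as the peak rate per user vanishes. Submodularity alone gives no constant guarantee unless the delivery is restricted. Our counterexample is algebraic and its exponent $\varepsilon$ is small. We leave open the best such exponent, the sharp constants for coded placement, and whether the golden ratio bounds the loss under (A) at every finite size.

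\end{document}
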